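# Optimal Adaptive Approximation of Concave Functions in the $L_p$ Norm: Sharp Asymptotic Constants for $p\le 2$ and a Transition below $p=2.19$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A concave function on $[0,1]$, with given endpoint values and bounds on its endpoint slopes, is to be enclosed between piecewise linear functions by a deterministic algorithm making $n$ adaptive calls to an oracle for values and supergradients. Guérin, Marcotte and Savard found the optimal worst-case error in the $L_1$ norm. We prove that, in the $L_p$ norm with $1\le p<\infty$, the optimal error is asymptotic to $\gamma_pC_p/n^2$, where $C_p$ is an explicit function of the slopes and $\gamma_p$ depends only on $p$. The factor $\gamma_p$ equals $1$ for $p\le2$ and exceeds $1$ for $p>p^*\approx2.1887$. When the two slopes are symmetric about that of the chord, we obtain the exact error and optimal knots for every $n$ if $p\le4/3$, and for $n+1$ a power of two if $p\le2$.

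**Key words.** Dynamic programming. Approximation. Adaptive algorithm. Sandwich algorithm. Sharp constant.

## 1. Introduction

Evaluating the value function of a parametric convex program means solving the program once, which typically yields a slope as well as a value. When this is expensive, one wants the best guaranteed approximation that a given number of evaluations can provide.

Let $f$ be concave on $[0,1]$, with $f(0)=0$, $f(1)=1$ and supergradients $a$ at $0$ and $b$ at $1$. After evaluations at $n$ knots, the chords form a lower bound $L$ and the tangents an upper bound $U$. Guérin, Marcotte and Savard [5] proved that the smallest area between $U$ and $L$ that can be guaranteed is

$$\frac{1}{2(n+1)^2}\,\frac{(a-1)(1-b)}{a-b},\tag{1}$$

and gave a left-to-right rule that attains it. For this criterion, adaptive algorithms are no better than passive ones in the worst case (Sonnevend [10], Novak [8]).

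Other norms behave differently. In a later paper, Guérin, Marcotte and Savard [6] derived worst-case bounds in $L_p$ and showed that adaptive algorithms outperform passive ones when $p>1$. Bonito et al. [3] show that passive sampling of the values of a univariate Lipschitz convex function achieves only the order $n^{-1-1/p}$. The adaptive sandwich algorithms of Burkard, Hamacher and Rote [4] and Rote [9] achieve $\mathcal O((a-b)n^{-2})$ in the uniform norm, hence in every $L_p$. The optimal order is therefore known. To our knowledge, the optimal constant has not been determined for any $p>1$.

A candidate comes from free-knot approximation. The best $L_p$ error for a known smooth function is governed by $\int|f''|^{p/(2p+1)}$ (see McClure [7]), and maximizing this integral over the class gives a constant $C_p(a,b)$. It is not clear that an algorithm can guarantee it, since the worst function may depend on $n$ and vary on the scale of the knot spacing. We extend (1) in three respects.

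- For $1\le p\le2$ and all $a,b$, the optimal error is asymptotic to $C_p(a,b)/n^2$.
- For every finite $p$ it is asymptotic to $\gamma_pC_p(a,b)/n^2$, with $\gamma_p$ independent of $a$ and $b$. We have $\gamma_p>1$ for $p>p^*\approx2.1887$, so the candidate is then unattainable.
- For $a+b=2$ we obtain the exact error and optimal selection rules, for every $n$ if $p\le4/3$ and for $n+1$ a power of two if $p\le2$.

Three classical devices enter the proofs: Fekete's lemma on superadditive functions, a count of dyadic intervals in the manner of Birman and Solomyak [1], and the approachability argument of Blackwell [2].

## 2. Problem definition

Let $b<1<a\le\infty$. Denote by $F(a,b)$ the set of continuous concave functions on $[0,1]$ such that

$$f(0)=0,\qquad f(1)=1,\qquad f(t)\le at,\qquad f(t)\le1+b(t-1).$$

The third condition is void if $a=\infty$. At a knot $x\in(0,1)$ the oracle returns $f(x)$ and an arbitrary supergradient, written $f'(x)$. The function $L$ is the piecewise linear interpolant of $f$ at the knots and endpoints. The function $U$ is the minimum of the corresponding tangents, with slopes $a$ and $b$ at the endpoints.

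For $1\le p<\infty$, the optimal worst-case error is

$$\mathcal E_{n,p}(a,b)=\inf\,\sup\,\|U-L\|_p .$$

The infimum is over deterministic adaptive algorithms that use at most $n$ knots, in any order. The supremum is over $f\in F(a,b)$ and the choices of the oracle. With this normalization, (1) is $\mathcal E_{n,1}(a,b)$.

Both $L$ and $U$ are consistent with the answers received (if $a=\infty$, then $U$ is an $L_p$ limit of consistent functions). Hence $(U+L)/2$ is an optimal approximation of $f$, and the optimal worst-case error for recovering $f$ itself is $\mathcal E_{n,p}(a,b)/2$.

Our first result concerns finite $n$.

**Theorem 1.** *Let $a<\infty$. Assume either that $1\le p\le4/3$ and $n\ge0$, or that $1\le p\le2$ and $n+1$ is a power of two. Then*

$$\mathcal E_{n,p}(a,b)\le\frac{\sqrt{(a-1)(1-b)}}{2(p+1)^{1/p}(n+1)^2},\tag{2}$$

*with equality if $a+b=2$. Consequently, for every $D>0$,*

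$$\max_{a-b=D}\mathcal E_{n,p}(a,b)=\frac{D}{4(p+1)^{1/p}(n+1)^2}.$$

*When $n+1=2^k$, the bound (2) is guaranteed by $k$ rounds in which every subinterval, after normalization, is divided at*

$$x^*=\frac{\sqrt{1-b}}{\sqrt{a-1}+\sqrt{1-b}}.$$

The rule for the other values of $n$ is equation (6) below. For the second result, put

$$C_p(a,b)=\frac{p+1}{4}\,\min_{u,v>0}\,\big[(a-1)u^{p+1}+(1-b)v^{p+1}\big]\left(\frac{v-u}{v^{p+1}-u^{p+1}}\right)^{1+1/p}$$

if $a<\infty$, the quotient being extended by continuity to $u=v$. Put also $C_p(\infty,b)=(p+1)(1-b)/4$.

**Theorem 2.** *For every $1\le p<\infty$ there is a number $\gamma_p\in[1,\infty)$ such that, for all $b<1<a\le\infty$,*

$$\lim_{n\to\infty}n^2\,\mathcal E_{n,p}(a,b)=\gamma_p\,C_p(a,b).\tag{3}$$

*The function $p\mapsto\gamma_p$ is nondecreasing, and*

$$\gamma_p=1\quad\text{for }1\le p\le2,\qquad\qquad\gamma_p>1\quad\text{for }p>p^*=\frac{\log2}{\log(24-16\sqrt2)}.$$

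For $p=1$, the constant $C_p(a,b)$ reduces to the one in (1). For increasing concave functions with no further slope information, Theorem 2 gives

$$\mathcal E_{n,p}(\infty,0)\sim\frac{p+1}{4n^2}\qquad(1\le p\le2).$$

We do not determine where in $[2,p^*]$ the transition occurs, nor the value of $\gamma_p$ beyond it. The algorithms behind Theorem 2 are defined through a dynamic program and are not given in closed form.

## 3. Proof of Theorem 1

We call *cell* the data at two consecutive knots or endpoints $y<z$. Up to translation and addition of an affine function, a cell with finite slopes is a triple $T=(w,P,Q)$, where $w=z-y$ and

$$P=f(y)+wf'(y)-f(z)\ge0,\qquad Q=f(z)-wf'(z)-f(y)\ge0 .$$

The initial cell is $(1,a-1,1-b)$. At relative position $t\in[0,1]$ in a cell, $U-L=\min\{Pt,Q(1-t)\}$. This tent has height $h=PQ/(P+Q)$, with $h=0$ if $P=Q=0$. We set

$$e(T)=4^p(p+1)\int_y^z(U-L)^p=w\,(4h)^p .$$

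In this section $\bar x$ stands for $1-x$. Subtract the chord, rescale the cell to $[0,1]$, and suppose that the oracle returns the value $\delta$ and the slope $\xi$ at $x$. The two new cells have

$$P_1=Px-\delta,\qquad Q_1=\delta-\xi x,\qquad P_2=\delta+\xi\bar x,\qquad Q_2=Q\bar x-\delta,\tag{4}$$

so that

$$\bar xQ_1+xP_2=\delta.\tag{5}$$

An answer is possible exactly when the four numbers in (4) are nonnegative, since any finite sequence of such answers is realized by the concave function $L$. We may therefore regard the answers as moves of an adversary.

If $\delta=0$, then $Q_1=P_2=0$ and the inequalities in the next two lemmas are trivial. If $PQ=0$, then $\delta=0$ for every $x$, and any knot will do. We assume $PQ>0$ and $\delta>0$ in both lemmas.

**Lemma 1.** *If $x=\sqrt Q/(\sqrt P+\sqrt Q)$, every answer satisfies*

$$xP_1Q_1+\bar xP_2Q_2\le PQ/16.$$

*Proof.* By (4), $\delta P_1\le P^2x^2/4$ and $\delta Q_2\le Q^2\bar x^2/4$. Using $Px^2=Q\bar x^2$ and then (5), we get

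$$\delta\,(xP_1Q_1+\bar xP_2Q_2)\le\frac{P^2x^3Q_1+Q^2\bar x^3P_2}{4}=\frac{PQ\,x\bar x}{4}\,(\bar xQ_1+xP_2)\le\frac{PQ}{16}\,\delta.\qquad\square$$

General $n$ requires unequal divisions.

**Lemma 2.** *Let $1/3\le\theta\le2/3$. There is an $x\in(0,1)$ at which every answer satisfies*

$$x\left(\frac{P_1Q_1}{\theta^4}\right)^{2/3}+\bar x\left(\frac{P_2Q_2}{\bar\theta^4}\right)^{2/3}\le(PQ)^{2/3}.$$

*Proof.* For $x\in(0,1)$ define

$$z=\frac{\bar x\,\theta^2}{x\,\bar\theta^2},\qquad Y_1=\frac1{x+\bar xz^2},\qquad Y_2=z^2Y_1,\qquad u_0=\frac{Y_1}{1+Y_1},\qquad v_0=\frac{Y_2}{1+Y_2},$$

and note that $xY_1+\bar xY_2=1$. Choose $x$ so that

$$P\,x\,u_0=Q\,\bar x\,v_0.\tag{6}$$

This is possible because the difference of the two sides tends to $-Q/2$ as $x\to0$ and to $P/2$ as $x\to1$. Reflecting the cell exchanges $\theta$ with $\bar\theta$, $Y_1$ with $Y_2$, and $z$ with $1/z$. We may thus assume $z\le1$, so that $z^2\le Y_2\le1\le Y_1$. The bounds on $\theta$ give $\bar x/x\le4z$.

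*Reduction to one variable.* Given an answer, put $u=\delta/(Px)$, $v=\delta/(Q\bar x)$ and $q=\bar xQ_1/\delta$. All three lie in $[0,1]$. Let

$$R_1=x^2v\bar u/\theta^4,\qquad R_2=\bar x^2u\bar v/\bar\theta^4 .$$

By (4) and (5), $P_1Q_1=xqv\bar u\,PQ$ and $P_2Q_2=\bar x\bar qu\bar v\,PQ$. The ratio of the two sides in the lemma is therefore

$$q^{2/3}(xR_1^2)^{1/3}+\bar q^{\,2/3}(\bar xR_2^2)^{1/3}\le(xR_1^2+\bar xR_2^2)^{1/3},$$

by Hölder's inequality. It suffices to prove that $S=xR_1^2+\bar xR_2^2\le1$.

At $(u,v)=(u_0,v_0)$, the definition of $z$ shows that $R_1$ and $R_2$ have a common value $R_0$. The Cauchy–Schwarz inequality, used twice, gives

$$\sqrt{R_0}\le\sqrt{R_0}\left(\frac{\theta^2}{x}+\frac{\bar\theta^2}{\bar x}\right)=\sqrt{v_0\bar u_0}+\sqrt{u_0\bar v_0}\le1 .$$

By (6), every answer has $(u,v)=(1-d)(u_0,v_0)$ for some $d\in[-1/Y_1,1]$. Then $R_i=R_0(1-d)(1+dY_i)$, and

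$$S(d)=R_0^2(1-d)^2\big[(1+d)^2+\sigma^2d^2\big],$$

where

$$\sigma^2=x(Y_1-1)^2+\bar x(Y_2-1)^2=\frac{\bar x}{x}(1-Y_2)^2\le4z(1-z^2)<2 .$$

We have

$$S'(d)=2R_0^2\,d(1-d)\big[\sigma^2-2-2d(1+\sigma^2)\big].$$

The maximum of $S$ is thus attained at $d=0$ or at $d=-1/Y_1$. In the first case $S=R_0^2\le1$.

*The endpoint $d=-1/Y_1$.* Here $u=1$, $R_1=0$ and $\bar v=c/(1+Y_2)$, where $c=1-z^2$. From

$$1\le\theta^2/x+\bar\theta^2/\bar x=(1+z)\,\bar\theta^2/\bar x$$

we get $R_2\le G/(1+Y_2)$, with $G=(1+z)^2c=1+2z-2z^3-z^4$. It remains to show that $G^2\le(1+Y_2)^2/\bar x$.

Write $Y_2=z^2/(1-y)$ with $y=c\bar x$. The inequalities $y(1-y)\le1/4$, $y(1-y)^2\le4/27$ and $\bar x/x\le4z$ give

$$\frac{(1+Y_2)^2}{\bar x}\ge J:=1+\frac1{4z}+8cz^2+\frac{27}4cz^4 .$$

We check $G^2\le J$ in three cases.

- If $z^2\ge3/4$, then $G\le1\le J$.
- If $1/4\le z^2\le3/4$, then $cz^2\ge3/16$, so $J\ge1+\frac14+\frac32+\frac{81}{256}>3$. The maximum of $G$ is $27/16$, attained at $z=1/2$, so $G^2<3$.
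- If $z\le1/2$, we expand
$$J-G^2=\frac1{4z}-4z+4z^2+4z^3+\frac{35}4z^4+z^5\Big(4-\frac{43}4z-4z^2-z^3\Big).$$
The last term is at least $-\frac54z^4$. The tangent at $z=1/3$ shows that $4z+4z^2+\frac{15}2z^3\ge9z-1$. By the arithmetic-geometric mean inequality,
$$\frac{J-G^2}{z}\ge\frac1{4z^2}+9z-5\ge3\Big(\frac{81}{16}\Big)^{1/3}-5>0.\qquad\square$$

We now prove the theorem. To divide a cell into $N\ge2$ cells, apply Lemma 2 with $\theta=\lfloor N/2\rfloor/N$. Then divide the left part into $\lfloor N/2\rfloor$ cells and the right part into $\lceil N/2\rceil$ cells. By induction, the final cells satisfy

$$\sum_iw_i(P_iQ_i)^{p/2}\le w\,(PQ/N^4)^{p/2}\tag{7}$$

with $p=4/3$. If $N$ is a power of two, repeated use of Lemma 1 gives (7) with $p=2$. In both cases Jensen's inequality extends (7) to all smaller $p$. Since $h\le\sqrt{PQ}/2$ in every cell, (2) follows with $N=n+1$.

If $a+b=2$, the class contains a parabola with $f''=-(a-b)$ and endpoint slopes $a$ and $b$. For this function, any choice of at most $n$ knots gives

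$$\sum_ie(T_i)=(a-b)^p\sum_iw_i^{2p+1}\ge(a-b)^p(n+1)^{-2p}.$$

This is equality in (2). The formula for the maximum follows from $2\sqrt{(a-1)(1-b)}\le a-b$. $\square$

## 4. Proof of Theorem 2

We first replace the budget $n$ by a price per knot, which decouples the cells and defines $\gamma_p$. We then return to a fixed budget and prove (3). Finally we construct an adversary for $p>p^*$.

Put

$$r=2p+1,\qquad\alpha=\frac{p+1}r,\qquad\beta=\frac pr,\qquad W_n=4^p(p+1)\,\mathcal E_{n,p}(a,b)^p .$$

Thus $W_n$ is the optimal worst-case value of $\sum e(T_i)$. A cell has *slope drop* $s=(P+Q)/w$ and *size* $\ell(T)=w^\alpha s^\beta$. We have $e(T)\le\ell(T)^r$, with equality when $P=Q$. Cells with $P=Q$ are called *symmetric*. A parabola with $f''=-1$ on an interval of width $t$ gives the symmetric cell $\Pi_t=(t,t^2/2,t^2/2)$, of size $t$.

### 4.1. A price per knot

Let $\lambda>0$, and allow an algorithm working in a cell $T$ to stop at any time. Its cost is the sum of $e$ over the final cells, plus $\lambda$ times the number of knots. A run that never stops has infinite cost. Let $V_\lambda(T)\le e(T)$ be the infimum of the worst-case cost.

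**Lemma 3.** *Suppose that $T_1,\dots,T_k$ arise from $T$ by adding knots with consistent answers, and possibly by lowering the left endpoint slope or raising the right one. Then every algorithm on $T$ has worst-case cost at least $\sum_iV_\lambda(T_i)$. The left slope of $T$ may be infinite, provided the $T_i$ have finite slopes.*

*Proof.* In any cell $S$, one may query a given point and then treat the two parts $S'$, $S''$ separately. Hence $V_\lambda(S)\le\lambda+\sup[V_\lambda(S')+V_\lambda(S'')]$, the supremum being over the answers at that point.

The adversary keeps a private list of cells, initially $T_1,\dots,T_k$. A query at an endpoint of a listed cell receives the recorded answer. If the $j$th query is interior to a listed cell $S$, the adversary answers so that

$$V_\lambda(S')+V_\lambda(S'')\ge V_\lambda(S)-\lambda-\varepsilon2^{-j},$$

and replaces $S$ by $S'$ and $S''$.

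After $N$ queries, the sum of $e$ over the list is at least $\sum_iV_\lambda(T_i)-\lambda N-\varepsilon$. The bounds $L$ and $U$ of the algorithm enclose those of the list, so its own sum is at least as large. $\square$

**Lemma 4.** *There is a number $\Gamma\in[1,\infty)$, depending only on $p$, such that for every cell $T$ and every $\lambda>0$,*

$$V_\lambda(T)\le r\,\Gamma^{1/r}\Big(\frac\lambda{2p}\Big)^{2p/r}\ell(T).\tag{8}$$

*For symmetric cells, the ratio of the two sides tends to $1$ as $\ell(T)^r/\lambda\to\infty$.*

*Proof.* Let $v(t)=V_1(\Pi_t)$. Rescaling the two axes multiplies $e$ and $\ell^r$ by the same factor in all cells. For a symmetric cell of positive size we therefore have

$$V_\lambda(T)=\lambda\,v\big(\ell(T)\lambda^{-1/r}\big).$$

We claim that $v(t)\le5t$. Starting from $\Pi_t$, bisect every cell of size greater than $1$. Such a cell of width $d$ has $s>d^{-\alpha/\beta}$. The total width and the total slope drop both equal $t$, so at most $\min\{t/d,\,td^{\alpha/\beta}\}$ cells of width $d$ are bisected. Summing over $d=t2^{-j}$ and using $\alpha\ge\beta$ gives at most $4t$ knots. The final cells have $e\le\ell^r\le\ell$, and $\sum\ell\le t$ by Hölder's inequality. This proves the claim.

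By Lemma 3, $v(t_1+t_2)\ge v(t_1)+v(t_2)$. Since $v\ge0$, Fekete's lemma gives

$$\lim_{t\to\infty}v(t)/t=\sup_{t>0}v(t)/t\le5.$$

Write this number as $r\Gamma^{1/r}(2p)^{-2p/r}$. Both assertions then hold for symmetric cells.

Now let $T=(w,P,Q)$ be any cell of positive size. The symmetric cell $\hat T=(2w,\,2(P+Q),\,2(P+Q))$ has size $2\ell(T)$. By (4), the answer $\delta=Q$, $\xi=0$ at its midpoint divides it into $T$ and the mirror image of $T$. Lemma 3 gives $2V_\lambda(T)\le V_\lambda(\hat T)$, and (8) follows. Cells of size zero have $e=0$.

Finally, $w^r+2p\ge rw$ for all $w\ge0$. An adversary who always answers with the parabola thus forces $V_{2p}(\Pi_t)\ge rt-2p$, whence $\Gamma\ge1$. $\square$

We define $\gamma_p=\Gamma^{1/p}$. By the arithmetic-geometric mean inequality, for all $\ell,m,\lambda>0$,

$$r\,\Gamma^{1/r}\Big(\frac\lambda{2p}\Big)^{2p/r}\ell\le\frac{\Gamma\ell^r}{m^{2p}}+\lambda m,\qquad\text{with equality if }\lambda=2p\,\Gamma(\ell/m)^r.\tag{9}$$

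### 4.2. A fixed budget

A single price controls only a weighted sum of the error and the number of knots. To control both, we adjust the price from one cell to the next, following Blackwell [2].

**Lemma 5.** *Let $0<\varepsilon<1$ and $m,\Lambda>0$, and put $E=(1+\varepsilon)\Gamma\Lambda^rm^{-2p}$. Let $T_1,\dots,T_k$ be cells with $\sum_i\ell(T_i)\le\Lambda$ and $\max_i\ell(T_i)\le\varepsilon^4\Lambda/8$. Then some algorithm on these cells always uses at most $(1+2\varepsilon)m$ knots and ends with $\sum e\le(1+2\varepsilon)E$.*

*Proof.* Discard the cells of size zero and put $\pi_i=\ell(T_i)/\Lambda$. We treat the cells in turn. If $N_i$ knots are used in $T_i$ and the resulting sum of $e$ is $E_i$, let

$$X_i=(N_i/m-\pi_i,\ E_i/E-\pi_i).$$

Given $\omega=(\omega_1,\omega_2)$ with positive entries, take $\lambda=\omega_1E/(\omega_2m)$. By (8) and (9), the latter with $\pi_im$ in place of $m$, we have $V_\lambda(T_i)<\pi_i(E+\lambda m)$. Some algorithm on $T_i$ therefore guarantees $\langle\omega,X_i\rangle\le0$.

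Let $A=\begin{pmatrix}1&\varepsilon\\\varepsilon&1\end{pmatrix}$ and $Z_i=A(X_1+\dots+X_i)$, and write $Z^+$ for the componentwise positive part. On $T_i$ use $\omega=AZ_{i-1}^+$, or $\omega=(1,1)$ if $Z_{i-1}^+=0$. Then $\langle Z_{i-1}^+,AX_i\rangle\le0$ and $\varepsilon\le\omega_1/\omega_2\le1/\varepsilon$.

The entries of $X_i$ are at least $-\pi_i$. Since $\langle\omega,X_i\rangle\le0$, they are also at most $\pi_i/\varepsilon$. Consequently

$$|Z_i^+|^2\le|Z_{i-1}^++AX_i|^2\le|Z_{i-1}^+|^2+8\pi_i^2/\varepsilon^2 .$$

Summing gives $|Z_k^+|\le\varepsilon$. Both entries of $\sum_iX_i$ are at least $-1$, and so both are at most $2\varepsilon$. $\square$

### 4.3. The limit

*The constant.* Let $P=a-1$ and $Q=1-b$. Call $g\ge0$ *feasible* if $\int_0^1(1-t)g\le P$ and $\int_0^1tg\le Q$. For feasible $g$ and positive affine $\varphi$, Hölder's inequality gives

$$\int_0^1g^\beta\le\big(\varphi(0)P+\varphi(1)Q\big)^\beta\Big(\int_0^1\varphi^{-\beta/\alpha}\Big)^\alpha.\tag{10}$$

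Suppose $a<\infty$. Since $1<1/\alpha<2$, the ratio $\int t\varphi^{-1/\alpha}\big/\int(1-t)\varphi^{-1/\alpha}$ tends to $0$ and to $\infty$ as $\varphi(0)/\varphi(1)$ does. By continuity, there are $\varphi_*$ and a multiple $g_*$ of $\varphi_*^{-1/\alpha}$ for which both feasibility constraints are equalities. This pair gives equality in (10). If $a=\infty$, take $\varphi_*(t)=t$, normalize $g_*$ by $\int tg_*=Q$, and omit the term $\varphi(0)P$.

Let $\Lambda_*=\int g_*^\beta$. For $a<\infty$ this is the minimum of the right side of (10). Substituting $\varphi(0)=u^{p+1}$ and $\varphi(1)=v^{p+1}$, or computing directly if $a=\infty$, we find

$$\Lambda_*^r=4^p(p+1)\,C_p(a,b)^p .$$

Thus (3) is equivalent to $n^{2p}W_n\to\Gamma\Lambda_*^r$.

*Lower bound.* Take a positive step function $g\le g_*$ and put $\Lambda=\int g^\beta$. The function with $f''=-g$, $f(0)=0$ and $f(1)=1$ satisfies $f'(0)\le a$ and $f'(1)\ge b$. The breakpoints of $g$ divide it into symmetric cells $T_i$ of total size $\Lambda$.

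Take $\lambda=2p\Gamma(\Lambda/n)^r$. Lemmas 3 and 4 and the equality case of (9) give

$$W_n+\lambda n\ge\sum_iV_\lambda(T_i)=(1+o(1))\big(\Gamma\Lambda^rn^{-2p}+\lambda n\big).$$

Since $\lambda n=\mathcal O(n^{-2p})$, we get $\liminf n^{2p}W_n\ge\Gamma\Lambda^r$. The number $\Lambda$ can be taken arbitrarily close to $\Lambda_*$.

*Upper bound.* Fix $\varepsilon\in(0,1)$ and $\Lambda>\Lambda_*$. We begin with a passive grid. Let $t_i$ be a point of its $i$th cell at which the two tangents meet. Across this cell, the value of the tangent at $0$ rises by $s_it_i$, and its value at $1$ falls by $s_i(1-t_i)$. Hence $\sum s_it_i\le Q$ and $\sum s_i(1-t_i)\le P$. If $\varphi_i$ is the minimum of $\varphi_*$ on the cell, Hölder's inequality gives

$$\sum_i\ell(T_i)\le\big(\varphi_*(0)P+\varphi_*(1)Q\big)^\beta\Big(\sum_iw_i\varphi_i^{-\beta/\alpha}\Big)^\alpha.\tag{11}$$

When $a=\infty$, the leftmost cell is excluded from these sums.

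If $a<\infty$, use a uniform grid. As it is refined, the right side of (11) tends to $\Lambda_*$, and $\ell(T_i)\le w_i^\alpha(a-b)^\beta\to0$. Some fixed grid therefore meets the hypotheses of Lemma 5, whatever the answers.

If $a=\infty$, use the knots $\rho,\rho^2,\dots,\rho^k$, where $0<\rho<1$ and $k=\mathcal O(\log n)$ is the least integer with $\rho^k\le n^{-r}$. On the leftmost cell $U-L\le Q$, so its contribution to $\sum e$ is $\mathcal O(n^{-r})$. On the other cells $\varphi_i\ge\rho t$, so the right side of (11) is at most $\rho^{-\beta}\Lambda_*$. Also $s_i\le Q/\varphi_i$, which together with $\alpha\ge\beta$ gives $\ell(T_i)\le(1-\rho)^\alpha(Q/\rho)^\beta$. A fixed $\rho$ close to $1$ meets the hypotheses of Lemma 5.

In both cases the grid has $k=o(n)$ knots. Lemma 5 with $m=(n-k)/(1+2\varepsilon)$ yields

$$\limsup n^{2p}W_n\le(1+\varepsilon)(1+2\varepsilon)^r\,\Gamma\Lambda^r .$$

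Letting $\varepsilon\to0$ and $\Lambda\to\Lambda_*$ proves (3).

*Monotonicity and the case $p\le2$.* Take $(a,b)=(3/2,1/2)$. Then $g_*=1$ and $\Lambda_*=1$, so $\gamma_p=\lim n^2W_n^{1/p}$. The mean $\big(\sum w_i(4h_i)^p\big)^{1/p}$ is nondecreasing in $p$, and hence so is $\gamma_p$. For $p\le2$, Theorem 1 gives $W_n^{1/p}=(n+1)^{-2}$ whenever $n+1$ is a power of two. Since the limit exists, $\gamma_p=1$.

### 4.4. The case $p>p^*$

Consider the problem with price $\lambda=2p$ on $\Pi_t$. Define the *excess* of a cell by

$$\chi(T)=e(T)+2p-(p+1)w-ps .$$

The widths of the final cells sum to $t$, and so do their slope drops. The cost of a run is therefore $rt-2p+\sum\chi$. We construct an adversary that forces $\sum\chi\ge ct$ for arbitrarily large $t$, with $c>0$ fixed. Since $V_{2p}(\Pi_t)/t\to r\Gamma^{1/r}$ by Lemma 4, this proves $\Gamma>1$.

*Two modifications.* The adversary answers according to a current function, initially the parabola. We shall fix a small $\tau\le1/2$ and then a large integer $M$. Call a width *regular* if it lies within $\tau$ of $1$. Suppose a new knot $x$ falls in the current cell $[y,z]$.

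**(A)** Suppose $x-y$ and $z-x$ are both regular. Give the answer with $\delta=\sqrt2-1$ and $P_2=0$ in (4), and replace the function on $[y,z]$ by the two resulting chords. Call $[y,z]$ the *core*.

When both widths equal $1$, we have $P=Q=2$, $P_1=Q_2=2-\sqrt2$ and $Q_1=2\sqrt2-2$. The left cell $T_1$ then has

$$e(T_1)=(24-16\sqrt2)^p>2,$$

because $p>p^*$. By continuity, the answer is possible for all regular widths if $\tau$ is small.

At the end of the run, the core consists either of these two cells or of at least three cells. Its total excess is therefore at least

$$\min\{e(T_1)+4p,\ 6p\}-r(z-y).$$

When both widths equal $1$, this is $\min\{e(T_1)-2,\,2p-2\}>0$.

**(B)** Suppose $w=x-y$ is regular and $x+M\le z$. Before answering, replace $-f''$ by $0$ on $(y,x)$ and by $1+\kappa$ on $(x,x+M)$, where $\kappa$ is the affine function with

$$\kappa(x)=\frac{4w}M+\frac{3w^2}{M^2},\qquad\kappa(x+M)=-\frac{2w}M-\frac{3w^2}{M^2}.$$

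Over $(x,x+M)$ we have $\int\kappa=w$ and $\int(u-x)\kappa(u)\,du=-w^2/2$. The new function therefore joins the old one, in value and slope, at both $y$ and $x+M$. For large $M$ we have $|\kappa|\le\eta:=10/M<1/2$, so it is concave.

Call $[y,x]$ the *core* and $(x,x+M)$ the *transition zone*. Final cells in the core have $e=s=0$. Their total excess is at least $2p-(p+1)w$, which equals $p-1>0$ when $w=1$. The mirror image of (B) is also allowed.

Fix $\tau$ so small that every core, of either type, has total excess at least some $c_1>0$. Neither $\tau$ nor $c_1$ depends on $M$.

Let $t$ be a multiple of $B=6M+6$, and divide $[0,t]$ into open *blocks* of length $B$. The adversary performs a modification whenever one is available whose closed interval of modification lies in a block that has not yet been modified. Each modification preserves concavity and all earlier answers.

*Every block that is never modified meets a final cell of irregular width.* Suppose not, and let $x_0<\dots<x_k$ be the knots in such a block. The cells meeting it have width at most $3/2$, so $k\ge4M+2$.

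No $x_j$ with $0<j<k$ was queried after both of its neighbours, since (A) would then have been available. Read from left to right, the query times therefore first decrease and then increase, where either part may be empty. Up to reflection, some consecutive knots $x_j,\dots,x_{j+2M+1}$ were queried in this order.

When $x_{j+1}$ was queried, its left neighbour was $x_j$. The interval $(x_{j+1},x_{j+2M+1}]$, of length at least $M$, then contained no knot. So (B) was available, a contradiction.

*Cells outside the cores.* The endpoints of a core are knots, so every final cell lies either in a core or outside the interiors of all cores. On a cell of the second kind $|f''+1|\le\eta$, and hence $2P/w^2$ and $2Q/w^2$ lie in $[1-\eta,1+\eta]$. Let $H$ and $A$ be the harmonic and arithmetic means of these two numbers. Then

$$\chi=w^rH^p+2p-(p+1)w-pwA .$$

The function $\psi(w)=w^r+2p-rw$ is nonnegative on $[0,\infty)$ and vanishes only at $w=1$. There are three cases.

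- *The width is irregular.* Then $\psi(w)\ge2c_2(w^r+w+1)$, where $c_2>0$ depends only on $p$ and $\tau$. Also $\chi\ge\psi(w)-p\eta(w^r+w)$. For large $M$ we obtain $\chi\ge c_2(1+w)$.
- *The width is regular and the cell meets no transition zone.* Then $\chi=\psi(w)\ge0$.
- *The width is regular and the cell meets a transition zone.* The inequality $\psi(wH^\beta)\ge0$ gives
$$\chi\ge w\,\big[rH^\beta-(p+1)-pA\big].$$
The bracket is a smooth function of $(2P/w^2,2Q/w^2)$. It vanishes at $(1,1)$, and so does its gradient, because $r\beta=p$. Hence $\chi\ge-C\eta^2$, with $C$ depending only on $p$.

At most $2M+2$ regular cells meet a given transition zone. Fix $M$ so large that, in addition, $C\eta^2(2M+2)\le c_1/2$. Each modified block then contributes at least $c_1/2$, counting its core and the possible losses at its transition zone.

An irregular cell of width $w$ meets at most $2(1+w)$ blocks. The irregular cells outside the cores therefore contribute at least $c_2/2$ per unmodified block. Altogether,

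$$\sum\chi\ge\frac{\min\{c_1,c_2\}}{2B}\,t .$$

Hence $\gamma_p>1$, which completes the proof of Theorem 2. $\square$
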